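# Lifetimes of some particle filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplicative drift conditions are known to keep the asymptotic variance of a particle filter bounded in time. It is shown here how long a filter with a fixed number $N$ of particles remains accurate under the same conditions. A nonasymptotic Bernstein-type inequality is established, by which accuracy persists for $\exp(cu_N)$ steps, where $u_N=(NR^{\log^*N})^{\theta}$. Here $\log^*$ is the iterated logarithm, $R$ bounds the selective advantage of a particle, and $\theta\in(0,1)$ is an explicit function of $R$ and the drift. The order $u_N$, iterated logarithm included, is attained by a Gaussian autoregression observed through a bounded sensor. In a second class of examples the filter is lost permanently after $\exp(N^{\theta+o(1)})$ steps.

## 1. Introduction

Whiteley (2013) obtained stability results for a standard particle filter on a noncompact space from a drift condition of the form $Q_n(e^V)\le e^{(1-\delta)V}$, imposed outside a level set of $V$. In those results the value of $\delta$ is absorbed into constants. Yet $\delta$ is essentially unchanged when $V$ is rescaled, so one may ask which property of the algorithm it measures.

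The present work shows that $\delta$, together with the $\lambda$-values of the same paper, determines the worst-case *lifetime* of the filter: the time until it first makes an error of fixed size. Under strong mixing this time is exponential in $N$. Under multiplicative drift it can be a stretched exponential, and we find the exact order of its logarithm. Failure is caused by a single particle which strays into a region of high likelihood and whose descendants take over the population.

Section 2 introduces the algorithm and reviews earlier work. Section 3 summarizes the results for hidden Markov models. Section 4 states them for Feynman–Kac formulas, and Section 5 contains the proofs.

## 2. Setting

### 2.1. Filters and their particle approximations

On a Polish space $\mathsf X$, take a probability measure $\mu$, Markov kernels $(M_n;n\ge1)$ and strictly positive functions $(G_n;n\ge0)$. Put
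$$Q_n(x,dx'):=G_{n-1}(x)M_n(x,dx'),\qquad \Phi_n(\eta):=\frac{\eta Q_n}{\eta(G_{n-1})},$$
and let $\eta_0:=\mu$, $\eta_n:=\Phi_n(\eta_{n-1})$ and $\lambda_n:=\eta_n(G_n)$. For a hidden Markov model with signal kernel $f$, likelihood $g$ and a fixed observation record $(y_n)$, the choice $M_n=f$, $G_n=g(\cdot,y_n)$ makes $\eta_n$ the prediction filter.

The particles $\xi_0^1,\dots,\xi_0^N$ are i.i.d. with law $\mu$. Given the past $\mathcal F_{n-1}$, the particles $\xi_n^1,\dots,\xi_n^N$ are i.i.d. with law $\Phi_n(\eta^N_{n-1})$, where $\eta_n^N:=N^{-1}\sum_i\delta_{\xi_n^i}$. This is the bootstrap filter of Gordon, Salmond and Smith (1993). For a test function $\varphi$ and a tolerance $\varepsilon>0$, its lifetime is
$$T_N(\varphi,\varepsilon):=\inf\{n\ge0:|\eta_n^N(\varphi)-\eta_n(\varphi)|>\varepsilon\}.$$

### 2.2. Existing results over long horizons

Under strong mixing, time-uniform convergence is due to Del Moral and Guionnet (2001), and time-uniform Gaussian concentration is given by Del Moral and Rio (2011). On noncompact spaces, Whiteley (2013) and Douc, Moulines and Olsson (2014) bounded the asymptotic variance, for which $N\to\infty$ is taken first.

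Caffarel, Del Moral and de Montella (2025) showed that bounded asymptotic variance is compatible with divergence at fixed $N$. They also proved time-uniform moment bounds under further conditions. Del Moral, Gerber and Jasra (2026) obtained the rate $N^{-1/2}$ for homogeneous models. They assume a drift condition for the signal, a monotone relation between potential and Lyapunov function, and a lower bound on the ground state. These bounds concern the error at a single time.

The closest work is that of Gerber (2025), for a scalar linear Gaussian model, and Del Moral and Gerber (2026), for models in which the potentials confine the particles. They prove that $N$ of order $\log n$ controls the largest error over $n$ steps, in Kolmogorov distance. Our upper bound needs no such confinement, and none of the additional conditions of the preceding paragraph. Our lower bound shows that the $\log n$ rule is false under multiplicative drift, even for a stable Gaussian signal and a likelihood bounded above and below.

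## 3. Summary and application of the results

Let $\log^*u$ be the number of logarithms needed to bring $u$ to at most $1$. Consider a model satisfying the assumptions of Whiteley (2013), with $\delta<1$. Take $R>1$ with $R\ge\sup_{n,x}G_n(x)/\lambda_n$, and set
$$\alpha=\frac{\log R}{\log(1/(1-\delta))}.$$

*Accuracy over a horizon.* For bounded $\varphi$, with probability at least $1-C/n$,
$$\max_{k\le n}|\eta_k^N(\varphi)-\eta_k(\varphi)|\le C\left(\sqrt{\frac{\log n}{N}}+\frac{(\log n)^{1+\alpha}}{N\,R^{\log^*n}}\right)$$
whenever the right-hand side is sufficiently small. A fixed accuracy over $n$ steps is therefore achieved with $N$ of order $(\log n)^{1+\alpha}R^{-\log^*n}$. Over such horizons the error at each time is $O(N^{-1/2})$ in every $L^s$. For the hidden Markov models of Whiteley (2013, Section 3), the constants are uniform over the observation records allowed there.

*An autoregression with a saturating sensor.* Let $0<a<1$ and
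$$X_{n+1}=aX_n+Z_n,\qquad Y_n=\max(-1,\min(X_n,1))+Z_n',$$
with independent standard normal noises, $X_0=0$ and the record $y_n\equiv1$. This is a case of Whiteley (2013, Section 3.1.2). Let $R:=\sup_xg(x,1)/\lim_n\lambda_n$. Then, for the indicator $\varphi$ of a suitable half-line and a suitable $\varepsilon$, with probability tending to one,
$$\log T_N(\varphi,\varepsilon)\asymp\big(NR^{\log^*N}\big)^{\theta},\qquad \theta=\frac{\log a^{-2}}{\log a^{-2}+\log R}.$$

*The mechanism, informally.* With probability about $e^{-u}$, some particle reaches $V=u$. It needs $\log u/\log(1/(1-\delta))$ steps to return. Its family can grow by a factor $R$ at each step, and so by $u^\alpha$ in total. At a comparable cost in probability the particle can first acquire $u$ descendants. Because offspring numbers have Poisson tails, this takes $\log^*u$ generations, which forfeits a factor $R^{\log^*u}$. The filter fails when $u^{1+\alpha}R^{-\log^*u}$ is of order $N$.

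## 4. Lifetimes of Feynman–Kac particle approximations

### 4.1. Definitions and assumptions

Write $v=e^V$, $C_d=\{V\le d\}$, and $\|\cdot\|$ for the supremum norm. The following are the assumptions of Whiteley (2013).

**(H1)** There are an unbounded $V:\mathsf X\to[1,\infty)$, $\delta>0$ and $\underline d\ge1$ such that, for each $d\ge\underline d$ and some $b_d<\infty$, $\sup_nQ_n(e^V)\le e^{(1-\delta)V+b_d\mathbb I_{C_d}}$.

**(H2)** $\mu(v)<\infty$.

**(H3)** For each $d\ge\underline d$, $Q_n(x,C_d)>0$ for all $n,x$. Moreover, $Q_n(x,C_d\cap\cdot)\ge\varepsilon_d^-\nu_d(C_d\cap\cdot)$ for all $n$ and $x\in C_d$. Here $\varepsilon_d^->0$, and $\nu_d$ is a probability measure with $\nu_d(v)<\infty$ and $\nu_d(C_{\underline d})>0$.

**(H4)** For each $d\ge\underline d$ and some $\varepsilon_d^+<\infty$, $Q_n(x,C_d\cap\cdot)\le\varepsilon_d^+\nu_d(C_d\cap\cdot)$ for all $n$ and $x\in C_d$.

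**(H5)** $\sup_n\|G_n\|<\infty$.

Define $\bar Q_n:=Q_n/\lambda_{n-1}$, $\bar Q_{p,n}:=\bar Q_{p+1}\cdots\bar Q_n$, $\bar Q_{n,n}:=\mathrm{Id}$, and
$$h_{p,n}:=\bar Q_{p,n}(1),\qquad D_{p,n}\varphi:=\bar Q_{p,n}\varphi-h_{p,n}\eta_n(\varphi).$$
By Propositions 1–2 and Theorem 1 of Whiteley (2013), under (H1)–(H4) there are $C<\infty$ and $\rho<1$ such that, for $p\le n$ and $|\varphi|\le v$,
$$\eta_n(v)\le C,\qquad \underline\lambda:=\inf_n\lambda_n>0,\qquad h_{p,n}\le Cv,\qquad |D_{p,n}\varphi|\le C\rho^{n-p}v. \tag{1}$$
Corollary 1 of that paper adds that the flow started from any $\mu'$ with $\mu'(v)<\infty$ approaches $(\eta_n)$ geometrically fast in $v$-norm.

**Definition 1** (Exponents). A triple $(\kappa,R,\gamma)$ with $\kappa>1$, $R>1$, $\gamma\ge1$ is *admissible* if there are $B<\infty$, $\kappa'>1$ and a function $U=c_UV^\gamma$, $c_U>0$, such that for all $p\le n$:

- (a) $Q_n(e^V)\le Be^{V/\kappa}$;
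- (b) $\prod_{q=p}^{n-1}(\|G_q\|/\lambda_q)\le BR^{n-p}$;
- (c) $Q_n(e^U)\le Be^{U/\kappa'}$ and $\mu(e^U)<\infty$.

For an admissible triple, set
$$\beta:=\frac{\log R}{\log\kappa},\qquad W:=V^\beta,\qquad \alpha:=\frac\beta\gamma,\qquad \theta:=\frac1{1+\alpha},$$
$$\Lambda(u):=u^{1+\alpha}R^{-\log^*u},\qquad u_N:=\big(NR^{\log^*N}\big)^\theta.$$

#### 4.1.1. Comments on the assumptions

Definition 1 imposes no further restriction. One may take $\delta<1$ in (H1), and then $(1/(1-\delta),R,1)$ is admissible for any $R>1$ with $R\ge\sup_n\|G_n\|/\lambda_n$. The parameter $\gamma$ lets us take advantage of lighter tails. Conversely, (a) implies (H1) for every $\delta<1-1/\kappa$.

For a homogeneous model, taking $\mu'=\eta_1$ above shows that $\lambda_n$ converges geometrically fast to
$$\lambda:=\lim_n(\mu Q^n1)^{1/n}.$$
Hence $\prod_{q=p}^{n-1}\lambda_q\asymp\lambda^{n-p}$, and (b) holds with $R=\|G\|/\lambda$ when this exceeds $1$. Changing $\log G$ by at most $t$ changes $\log\lambda$ by at most $t$.

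From now on $c$ and $C$ denote positive constants, depending only on the quantities in the assumptions, whose values may change. We enlarge $\rho$ so that $\rho\ge1/\kappa$.

### 4.2. Polynomial controls

The bounds (1) allow growth like $e^V$. In fact the growth is only polynomial in $V$.

**Proposition 1.** *Assume (H1)–(H5) and let $(\kappa,R,\gamma)$ be admissible. For $s>0$, $k\ge0$ and $|\varphi|\le W$,*
$$\bar Q_{p,p+k}(V^s)\le C_s\big(W+R^k\kappa^{-sk}V^s\big), \tag{2}$$
$$|D_{p,p+k}\varphi|\le CW\min(1,\rho^kV). \tag{3}$$
*In particular, $h_{p,n}\le\bar Q_{p,n}(W)\le CW$.*

*Proof.* See Section 5. ∎

### 4.3. A concentration theorem

**Theorem 1.** *Assume (H1)–(H5) and let $(\kappa,R,\gamma)$ be admissible. For all $N\ge1$, $n\ge0$, $|\varphi|\le W$ and $1\le u\le u_N$,*
$$\mathbb P\left(|\eta_n^N(\varphi)-\eta_n(\varphi)|>C\Big(\sqrt{\frac uN}+\frac{\Lambda(u)}N\Big)\right)\le Ce^{-u}+Cne^{-cu_N}.$$

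*Proof.* See Section 5. ∎

**Corollary 1.** *Under the same assumptions there is $c>0$ such that, for $|\varphi|\le1$ and $n\le e^{cu_N}$:*

1. *$\mathbb E[|\eta_n^N(\varphi)-\eta_n(\varphi)|^s]^{1/s}\le C_sN^{-1/2}$ for every $s\ge1$;*
2. *if $n\ge3$, then with probability at least $1-C/n$,*
$$\max_{k\le n}|\eta_k^N(\varphi)-\eta_k(\varphi)|\le C\Big(\sqrt{\frac{\log n}{N}}+\frac{\Lambda(\log n)}{N}\Big).$$

*Moreover, for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\mathbb P(T_N(\varphi,\varepsilon)\le e^{c_\varepsilon u_N})\to0$.*

*Proof.* The threshold in Theorem 1 is at most $Cu^{1+\alpha}N^{-1/2}$, and the error is at most $2$. Integrating the tail gives the first claim. For the second, take $u=2\log n$ and use a union bound.

For fixed $t\in(0,1]$ and large $N$ we have $\log^*(tu_N)\ge\log^*N-1$, so
$$\Lambda(tu_N)\le Rt^{1+\alpha}N. \tag{4}$$
The last claim follows from the second and (4). ∎

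### 4.4. Sharpness

**Theorem 2.** *Let $a\in(0,1)$, $\gamma\ge1$, $\mathsf X=\mathbb R$ and $\mu=\delta_0$. Let $M(x,\cdot)$ be the law of $ax+Z$, where $Z$ has density proportional to $e^{-|z|^\gamma/\gamma}$. Let $G:\mathbb R\to[g_0,1]$, with $g_0>0$, equal $1$ on a half-line $[x_1,\infty)$ but not almost everywhere.*

*Then (H1)–(H5) hold with $V=1+|x|/2$, and $(1/a,1/\lambda,\gamma)$ is admissible. Every admissible value of $(\kappa,R,\gamma)$ in Definition 1 arises in this way. There are $d$ and $\varepsilon>0$ such that, for $\varphi=\mathbb I_{[d,\infty)}$ and large $N$,*
$$\mathbb E[T_N(\varphi,\varepsilon)]\le e^{Cu_N}.$$
*Consequently, $\mathbb P(cu_N\le\log T_N(\varphi,\varepsilon)\le Cu_N)\to1$.*

Theorem 2 concerns the first failure. The next result shows that the exponent $\theta$ is also optimal for the horizon of the single-time bound in Corollary 1.

**Theorem 3.** *For every $\kappa>1$ and $R>1$ there is a homogeneous model on a countable space which satisfies (H1)–(H5), for which $(\kappa,R,1)$ is admissible, and which has a state $o$ with $\inf_n\eta_n(\{o\})>0$ and*
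$$\mathbb P\Big(\eta_n^N(\{o\})=0\text{ for all }n\ge\exp\big(CN^\theta(\log N)^2\big)\Big)\to1.$$

Both proofs are in Section 5.

**Remark 1.** These are worst-case statements. A particular model or observation record may have a longer lifetime. For permanent loss, Corollary 1 and Theorem 3 determine the exponent $\theta$ but leave a logarithmic factor undetermined.

## 5. Proofs and auxiliary results

### Proof for Section 4.2

*Proof of Proposition 1.* The kernels $P_q:=Q_q/\|G_{q-1}\|$ are sub-Markov. Since $\|G_q\|\ge\underline\lambda$, they satisfy $P_qv\le B'v^{1/\kappa}$ for some $B'\ge1$. Jensen's inequality gives $P_q(v^t)\le B'^{\,t}v^{t/\kappa}$ for $t\in(0,1]$. Iterating, and using $\sum_j\kappa^{-j}<\infty$ and (b), we obtain
$$\bar Q_{p,p+k}(1)\le BR^k,\qquad \bar Q_{p,p+k}(v)\le CR^ke^{\kappa^{-k}V}. \tag{5}$$

Fix $x$ and let $k_x:=\lceil\log V(x)/\log\kappa\rceil$. Then $R^{k_x}\le RW(x)$, and $\bar Q_{p,p+k_x}(v)(x)\le CW(x)$.

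For any $y\ge0$ we have $V^s\le C_s(y^s+e^{V-y})$. Taking $y=\kappa^{-k}V(x)$ and applying (5) proves (2) for $k\le k_x$. For $k>k_x$, split the semigroup at time $p+k_x$ and use $\bar Q_{q,n}(v)\le Cv$, which follows from (1). This gives $\bar Q_{p,p+k}(V^s)(x)\le C_sW(x)$, so (2) holds.

Since $\kappa^\beta=R$, (2) with $s=\beta$ gives $\bar Q_{p,n}W\le CW$, and hence $|D_{p,n}\varphi|\le CW$. This proves (3) for $k<k_x$, where $\rho^kV(x)\ge1$. For $k\ge k_x$, (1) yields
$$|D_{p,p+k}\varphi|(x)=|\bar Q_{p,p+k_x}D_{p+k_x,p+k}\varphi|(x)\le C\rho^{k-k_x}W(x)\le C\kappa\rho^kV(x)W(x).\qquad∎$$

### Proofs and results for Section 4.3

We use the martingale decomposition of the unnormalized particle measures [Del Moral (2004)] on short time windows. Particles with large $V$ are counted directly. The others are handled by an exponential martingale inequality.

Theorem 1 is trivial for bounded $N$, so $N$ is assumed large throughout.

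It is convenient to extend the model to negative times. Fix $x_\circ\in\mathsf X$. For $q<0$, put all particles at $x_\circ$, and set $G_q=1$ and $M_q(x,\cdot)=\eta_q=\delta_{x_\circ}$. Set $M_0(x,\cdot)=\mu$. Then $\bar Q_{p,n}(x,\cdot)=\eta_n$ for $p<\min(0,n)$. After an adjustment of constants, (a)–(c) and (1)–(3) hold at all integer times.

Let
$$\ell:=\lceil(\log N)^2\rceil,\qquad K:=1+\sup_q\eta_q(W),\qquad m_{s,n}:=\prod_{q=s}^{n-1}\frac{\eta_q^N(G_q)}{\lambda_q}.$$
Define $\tau$ as the first $n\ge0$ at which
$$\eta_n^N(W)>K\quad\text{or}\quad m_{s,n+1}\notin[1/2,2]\ \text{ for some }s\in[n+1-\ell,n].$$
Note that $\{\tau\ge q\}\in\mathcal F_{q-1}$.

Fix $n\ge0$ and put $p:=n-2\ell$. For $p\le q\le n$ let $\Gamma_q:=m_{p,q}\eta_q^N$, and for $q>p$ let
$$\Delta_q(f):=\Gamma_q(f)-\Gamma_{q-1}\bar Q_q(f)=m_{p,q}\big[\eta_q^N-\Phi_q(\eta_{q-1}^N)\big](f).$$
On $\{\tau\ge q\}$ we have $m_{p,q}\in[1/4,4]$. Telescoping gives, for $p\le j\le n$,
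$$\Gamma_j(\varphi)=\eta_p^N\bar Q_{p,j}(\varphi)+\sum_{q=p+1}^j\Delta_q(\bar Q_{q,j}\varphi). \tag{6}$$
We say that a statement holds *with exception $\pi$* if the probability that it fails and $\tau\ge n$ is at most $\pi$.

Fix $L\in[N^{\theta/2},N]$. No constant below depends on $n$ or $L$. Put
$$C_1:=\frac2{\underline\lambda}\max\big(B,\sup_q\|G_q\|\big),\qquad L_0:=L,\qquad L_{j+1}:=\log L_j.$$
Let $J$ be the first index with $L_J<\max(e,36C_1^2)$, so that $L_J\ge1$ and $J=\log^*L+O(1)$. Define levels
$$d_j:=\kappa^{-j}(L/c_U)^{1/\gamma}+\frac{\ell\kappa}{\kappa-1},\qquad w:=d_J^\beta.$$
These satisfy
$$d_{j+1}=d_j/\kappa+\ell,\qquad d_J\ge N^c,\qquad w\ge\ell,\qquad wL\asymp\Lambda(L).$$
Write $\mathbb I_{\rm lo}$ and $\mathbb I_{\rm hi}$ for the indicators of $\{V\le d_J\}$ and its complement. Finally, let $\mathsf T_0:=1$ and $\mathsf T_{i+1}:=e^{\mathsf T_i}$.

**Lemma 1.** *With exception $N^2e^{-L}$, all particles at times $p,\dots,n$ satisfy $V\le d_0$, and*
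$$H:=\sum_{q=p}^n\Gamma_q(W\mathbb I_{\rm hi})\le C\frac{wL}N.$$

*Proof.* On $\{\tau\ge q\}$ we have $\eta_{q-1}^N(G_{q-1})\ge\underline\lambda/2$. By (c) and Jensen's inequality, $A_q:=\mathbb E[\eta_q^N(e^U);\tau\ge q]$ satisfies $A_q\le CA_{q-1}^{1/\kappa'}$. Hence $\sup_qA_q\le C$.

Introduce the counts
$$X_j:=N\sum_{q=p-J+j}^n\eta_q^N(V>d_j),\qquad0\le j\le J.$$
Each sum has at most $3\ell$ terms. Since $U>L$ on $\{V>d_0\}$, we have $X_0=0$ with exception $C\ell Ne^{-L}$.

By (a), $Q_q(x,\{V>d_{j+1}\})\le Be^{-\ell}$ whenever $V(x)\le d_j$. Thus on $\{\tau\ge q\}$, given $\mathcal F_{q-1}$, the variable $N\eta_q^N(V>d_{j+1})$ is binomial with mean at most
$$C_1\big[N\eta_{q-1}^N(V>d_j)+Ne^{-\ell}\big].$$
As $3\ell Ne^{-\ell}\le1$, successive conditioning gives, for $t>0$,
$$\mathbb E\big[\exp\{tX_{j+1}-C_1e^t(X_j+1)\};\tau\ge n\big]\le1.$$
Take $t=L_{j+1}/2$. With exception $e^{-L}$,
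$$X_{j+1}\le\frac2{L_{j+1}}\big[L+C_1L_j^{1/2}(X_j+1)\big].$$
For $j<J$ we have $L_j^{1/2}\ge6C_1$. Induction therefore gives $X_j+1\le6L/L_j$ for all $j\le J$.

Since $d_{j-1}\le\kappa^{J-j+1}d_J$ and $L_{J-i}\ge\mathsf T_i$,
$$NH\le4\sum_{j=1}^Jd_{j-1}^\beta X_j\le24\,wL\sum_{i\ge0}\frac{R^{i+1}}{\mathsf T_i}\le CwL.$$
The exceptions add up to at most $N^2e^{-L}$. ∎

On the event of Lemma 1, (3) shows that for $|\varphi|\le W$ and $j\ge p+\ell$,
$$|\eta_p^N(D_{p,j}\varphi)|\le C\rho^\ell d_0^{\beta+1}\le N^{-2}. \tag{7}$$

The next lemma is a variant of the inequality of Freedman (1975), with the empirical quadratic variation.

**Lemma 2.** *Let $f_q$ be deterministic functions, let $t>0$ satisfy $t\|f_q\|\le1/2$ for all $q$, and let $u>0$. With exception $e^{-u}$,*
$$\sum_{q=p+1}^n\Delta_q(f_q)\le\frac{4u}{Nt}+t\sum_{q=p+1}^n\Gamma_q(f_q^2).$$

*Proof.* For $z\ge-1/2$ and $\sigma\in[0,1]$,
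$$e^{\sigma(z-z^2)}\le(1+z)^\sigma\le1+\sigma z.$$
Apply this to each particle, with $z=tf_q(\xi_q^i)$ and $\sigma=m_{p,q}/4$. On $\{\tau\ge q\}$ it gives
$$\mathbb E\Big[\exp\Big\{\frac N4\big(t\Delta_q(f_q)-t^2\Gamma_q(f_q^2)\big)\Big\}\Bigm|\mathcal F_{q-1}\Big]\le1.$$
Multiply over $q$ and use Markov's inequality. ∎

We need two variance envelopes:
$$\psi_q^{(0)}:=W^2\min(1,\rho^{n-q}V),\qquad\psi_q^{(1)}:=W^2.$$

**Lemma 3.** *For $i\in\{0,1\}$, on the event of Lemma 1 and with further exception $e^{-L}$,*
$$S:=\sum_{q=p}^n\Gamma_q\big(\psi_q^{(i)}\mathbb I_{\rm lo}\big)\le C\Big(w^i+\frac{w^2L}N\Big).$$

*Proof.* We drop the superscript, and first show that for $p\le q\le n$,
$$\sum_{j=q}^n\bar Q_{q,j}(\psi_j)\le C(\psi_q+\ell^iW). \tag{8}$$
By (2), $\bar Q_{q,q+r}(W^2)\le C(W+R^{-r}W^2)$. This proves (8) for $i=1$.

For $i=0$, put $k=n-q$. At points where $\rho^kV\ge1$ we have $k+1\le CW$, so the same bound gives $CW^2=C\psi_q$. At other points, (2) with $s=2\beta+1$ bounds the sum by
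$$C\sum_{r=0}^k\rho^{k-r}\big[W+(R\kappa)^{-r}W^2V\big]\le C(W+\rho^kW^2V),$$
because $\rho\kappa R>1$. This proves (8).

Define $f_n:=\psi_n\mathbb I_{\rm lo}$ and $f_q:=\mathbb I_{\rm lo}(\psi_q+\bar Q_{q+1}f_{q+1})$. Telescoping gives
$$S=\eta_p^N(f_p)+\sum_{q=p+1}^n\Delta_q(f_q)+\sum_{q=p}^{n-1}\Gamma_q(\mathbb I_{\rm hi}\bar Q_{q+1}f_{q+1}). \tag{9}$$
By (8) and $\ell\le w$,
$$0\le f_q\le C\,\mathbb I_{\rm lo}(\psi_q+\ell^iW)\le Cw^2,\qquad f_q^2\le C\,\mathbb I_{\rm lo}(w^2\psi_q+wW).$$
The term $wW$ is not needed for $q=n$.

On $\{\tau\ge n\}$ we have $\eta_q^N(W)\le K$ for $q<n$. Also $\psi_p^{(0)}\mathbb I_{\rm lo}\le\rho^{2\ell}w^2d_J\le1$ and $\psi_p^{(1)}\mathbb I_{\rm lo}\le wW$. The first term of (9) is therefore at most $Cw^i$.

The last term of (9) is at most $CwH\le Cw^2L/N$, since $W>w$ on $\{V>d_J\}$.

For the middle term, choose a constant $C_2$ such that $f_q\le C_2w^2$ and $\sum_q\Gamma_q(f_q^2)\le C_2(w^2S+w\ell)$ on $\{\tau\ge n\}$. Lemma 2 with $u=L$ and $t=1/(2C_2w^2)$ bounds this term by $8C_2w^2L/N+S/2+1$. Rearranging (9) completes the proof. ∎

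**Lemma 4.** *Let $i\in\{0,1\}$ and $1\le u\le L$, and let $F_q$ be deterministic functions with $F_q^2\le\psi_q^{(i)}$. With exception $2e^{-u}+2N^2e^{-L}$, the conclusions of Lemma 1 hold and*
$$\Big|\sum_{q=p+1}^n\Delta_q(F_q)\Big|\le C\Big(\sqrt{\frac{w^iu}N}+\frac{wL}N\Big).$$

*Proof.* Let $\bar S$ be the bound in Lemma 3. Apply Lemma 2 to $\pm F_q\mathbb I_{\rm lo}$ with $t=\min\{1/(2w),\sqrt{u/(N\bar S)}\}$. This gives
$$\Big|\sum_q\Delta_q(F_q\mathbb I_{\rm lo})\Big|\le\frac{8wu}N+5\sqrt{\frac{u\bar S}N},$$
which is of the required order.

For the remaining part, Proposition 1 and (a) give
$$\bar Q_q(W\mathbb I_{\rm hi})\le CW\mathbb I_{\rm hi}+Ce^{-cd_J}.$$
Hence $|\sum_q\Delta_q(F_q\mathbb I_{\rm hi})|\le CH+C\ell e^{-cd_J}\le CwL/N$. ∎

For $|\varphi|\le W$, apply (6) to $\varphi-\eta_n(\varphi)$. Then (3), (7), Lemma 4 with $i=0$, and $m_{p,n}\ge1/4$ show that, with exception $2e^{-u}+2N^2e^{-L}$,
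$$|\eta_n^N(\varphi)-\eta_n(\varphi)|\le C\Big(\sqrt{\frac uN}+\frac{\Lambda(L)}N\Big). \tag{10}$$
It remains to show that $\tau$ is large.

**Lemma 5.** *There is $c>0$ such that $\mathbb P(\tau=n)\le e^{-cu_N}$ for all $n\ge0$.*

*Proof.* Take $u=L=tu_N$, where $t>0$ is a small constant. By (4), $wL/N\le Ct^{1+\alpha}$. For $t$ small enough, (10) with $\varphi=W$ gives $\eta_n^N(W)\le K$.

Let $s\in[n+1-\ell,n]$. Since $m_{p,n+1}=\Gamma_n(G_n/\lambda_n)$ and $m_{p,s}=\Gamma_s(1)$, identity (6) gives
$$m_{p,n+1}-m_{p,s}=\eta_p^N(h_{p,n+1}-h_{p,s})+\sum_{q=p+1}^n\Delta_q\big(h_{q,n+1}-h_{q,s}\mathbb I_{\{q\le s\}}\big).$$
We have $h_{p,n+1}-h_{p,s}=\sum_{j=s}^nD_{p,j}(G_j/\lambda_j)$, so by (7) the first term is $O(\ell N^{-2})$. By Proposition 1 and Lemma 4 with $i=1$, the second is at most $C(\sqrt{wL/N}+wL/N)$ in absolute value.

For $t$ small enough, the total is at most $1/8$ in absolute value. As $m_{p,s}\ge1/4$, it follows that $m_{s,n+1}\in[1/2,3/2]$.

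Thus $\tau\ne n$, with total exception at most $4(\ell+1)N^2e^{-L}\le e^{-L/2}$. ∎

*Proof of Theorem 1.* Apply (10) with $L=\max(2u,N^{\theta/2})$. Then $\Lambda(L)\le C\Lambda(u)+\sqrt N$, and the exception is at most $3e^{-u}$. By Lemma 5, $\mathbb P(\tau<n)\le ne^{-cu_N}$. ∎

### Proofs for Section 4.4

Both proofs use the following consequence of Chebyshev's inequality. If $Y$ is binomial with mean at least $L/4$, then
$$\mathbb P\big(Y<(1-L^{-1/4})\mathbb EY\big)\le4L^{-1/2}. \tag{11}$$
In both models $\|G\|=1$ and $R=1/\lambda$, so Proposition 1 gives
$$R^kQ^k1\le CW\qquad\text{for all }k. \tag{12}$$
The symbols $L$, $J$, $m$ and $\Gamma$ are defined afresh in each proof.

*Proof of Theorem 2.*

**Step 1: the assumptions.** We have $Mv\le Bv^a$, which gives (a) and (H1). Conditions (H3)–(H4) hold with $\nu_d$ the uniform law on $C_d$, and (H2) and (H5) are immediate.

By convexity,
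$$V(ax+Z)^\gamma\le aV(x)^\gamma+(1-a)\Big(1+\frac{|Z|}{2(1-a)}\Big)^\gamma,$$
which gives (c) for small $c_U$. By tightness, the densities of $\eta_n$, $n\ge1$, are uniformly bounded below on each compact set. Hence $\lambda<1$, and (b) holds with $R=1/\lambda$.

If $G=g_0+(1-g_0)\mathbb I_{[x_1,\infty)}$ with $x_1>0$, then $Qv\le B\max(g_0,e^{-(1-a)V(x_1)})v$. So $\lambda$ can be made arbitrarily small. It is continuous in $g_0$ and equals $1$ at $g_0=1$. Every $R>1$ is therefore attained.

Choose $K_1\ge2$ such that $(B/g_0)y^a\le y/2$ for $y\ge K_1$. For every probability measure $\eta$,
$$\Phi(\eta)(v)\le\tfrac12\max(\eta(v),K_1). \tag{13}$$
Call a collection of particles *tame* if its average of $v$ is at most $K_1$. By (13) and Markov's inequality, any number of particles sampled from a tame collection form a tame collection with probability at least $1/2$.

**Step 2: seeding a family.** Start from a tame population. Set
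$$L:=u_N,\qquad x_*:=L^{1/\gamma},\qquad J:=\min\{i:\mathsf T_i^2\ge L\},\qquad z_j:=\lceil L/\mathsf T_{J-j}^2\rceil.$$
Then $J=\log^*N+O(1)$, $z_0=1$ and $z_J=\lceil L\rceil$.

At the first step, require that particle 1 land in $[x_*,x_*+1]$ and that the others be tame. All parents satisfy $|x|\le2\log(K_1N)$, so this has probability at least $e^{-CL}$. Call particle 1 an invader.

At each of the next steps $j=1,\dots,J$, require that:

- exactly $z_j$ particles select an invader as parent; these are the new invaders;
- the noise variables of the new invaders lie in $[0,1]$;
- the remaining particles are tame.

After step $j$, the invaders lie in $[a^jx_*,a^jx_*+1/(1-a)]$, where $G=1$. At step $j$ a given particle selects an invader with some probability $\pi$ satisfying $z_{j-1}\le N\pi\le z_{j-1}/g_0$. For $\pi\le1/2$,
$$\mathbb P(\mathrm{Bin}(N,\pi)=z)\ge(N\pi/z)^ze^{-2N\pi}.$$
Given which particles select invaders, the others are an i.i.d. sample from the tame non-invaders. So step $j$ has conditional probability at least
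$$\tfrac12\exp\{-z_j\log(z_j/z_{j-1})-Cz_j\}.$$

For $j\ge1$ we have $z_j\le2L/\mathsf T_{J-j}^2$ and $\log(z_j/z_{j-1})\le\log2+2\mathsf T_{J-j}$. Since $\sum_i1/\mathsf T_i<\infty$, the whole sequence has probability at least $e^{-CL}$.

Put $y:=a^Jx_*$. Then $Ly^\beta=L^{1+\alpha}R^{-J}\asymp N$. The resulting population has at least $L$ particles in $[y,\infty)$, and its average of $W$ is at most $C$.

**Step 3: growth of the family.** Restart the clock and put $m_k:=\prod_{q<k}R\eta_q^N(G)$. By (12), $\mathbb Em_k=R^k\eta_0^NQ^k1\le C_3$, with $C_3$ independent of $k$ and $N$.

Fix a large $d\ge\max(x_1,2)$. Let
$$y_i:=a^iy,\qquad b_i:=y_i-\sqrt{y_i},$$
and let $k$ be the last index with $y_k\ge2d$. Then $k=O(\log N)$, and $b_i\ge d$ for $i\le k$.

We have $ab_i-b_{i+1}=(\sqrt a-a)\sqrt{y_i}$. A child of a particle in $[b_i,\infty)$ therefore misses $[b_{i+1},\infty)$ with probability at most $r_i:=C/y_i$. For large $d$, $\sum_{i<k}r_i\le1/4$.

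Let $I_i$ be the number of particles in $[b_i,\infty)$ at time $i$. Given $\mathcal F_i$, the variable $I_{i+1}$ dominates a binomial variable with mean $(1-r_i)I_i/\eta_i^N(G)$. Since $\eta_i^N(G)\le1$, (11) can be applied inductively. With probability $1-O(kL^{-1/2})$ it gives
$$I_k\ge\frac{LR^k}{2m_k}.$$
Also $m_k\le2C_3$ with probability at least $1/2$, and $R^k=(y/y_k)^\beta\ge(ay/2d)^\beta$. Hence, with probability at least $1/4$,
$$\eta_k^N([d,\infty))\ge c_4d^{-\beta},$$
where $c_4>0$ does not depend on $d$.

By (1), $\sup_n\eta_n([d,\infty))\le Ce^{-d/2}$. Fix $d$ so large that this is at most $\varepsilon:=c_4d^{-\beta}/3$. We have shown that, from any tame population, an error exceeding $\varepsilon$ occurs within $t_N=O(\log N)$ steps with probability at least $p_N=e^{-Cu_N}$.

**Step 4: repeated attempts.** By the Markov property, the expected number of times before $T_N$ at which the population is tame is at most $t_N/p_N$. By (13),
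$$\mathbb E[\eta_{q+1}^N(v)\mid\mathcal F_q]\le\eta_q^N(v)-1+K_1\mathbb I\{\eta_q^N(v)\le K_1\}.$$
Summing up to $T_N$ gives $\mathbb ET_N\le\mu(v)+K_1t_N/p_N$. The final assertion follows from Markov's inequality and Corollary 1. ∎

*Proof of Theorem 3.*

**Step 1: the model.** Let $\mathsf X=\{o\}\cup\{(i,k):i\ge1,\ 0\le k\le i\}$ and $\mu=\delta_o$. Define $V$, a successor map $s$, a jump probability $\pi$ and $G$ as follows.

| State | $V$ | $s$ | $\pi$ | $G$ |
|---|---|---|---|---|
| $o$ | $1$ | $o$ | $\pi_0$ | $g_0$ |
| $(i,k)$, $k\ge1$ | $i\kappa^k$ | $(i,k-1)$ | $\pi_0e^{-i^3}$ | $1$ |
| $(i,0)$ | $i$ | $(i+1,0)$ | $\pi_0e^{-i^3}$ | $\pi_0e^{-i}$ |

Let $\nu$ be the probability measure proportional to $e^{-2V}$, and set
$$M(x,\cdot)=(1-\pi(x))\delta_{s(x)}+\pi(x)\nu.$$
Checking each row gives $Qv\le Bv^{1/\kappa}$. The level sets are finite and all entries of $Q$ are positive. So (H1)–(H5) hold, and (1) gives $\inf_n\eta_n(\{o\})>0$.

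To tune $\lambda$, let $f(o)=1$ and $f(i,k)=(2R)^k$, so that $\nu(f)<\infty$. Choose $\pi_0>0$ with
$$\pi_0(1+\nu(f))\le\frac1{2R},\qquad1-\pi_0>\frac1R.$$
For $g_0=\pi_0$ we have $Qf\le f/R$, so $\lambda\le1/R$. For $g_0=1$ we have $\lambda\ge1-\pi_0>1/R$. By continuity, we may fix $g_0$ so that $\lambda=1/R$. Then $(\kappa,R,1)$ is admissible.

**Step 2: a trap.** Let $L:=\lceil N^\theta\rceil$, and let $I$ be the least integer with $R^{I-1}L/N\ge4$. Then $I\asymp\log N$ and $\kappa^I\asymp N^\theta$. Put $F:=\{(i,k):i\ge I\}$.

Suppose that all particles are in $F$. If no jump occurs, then $t$ steps later every particle has first coordinate at least $\max(I,t)$. So the population remains in $F$ forever with probability at least
$$1-N\sum_{t\ge0}e^{-\max(I,t)^3}\to1.$$

It therefore suffices to show that, from any population with a particle outside $F$, all particles are in $F$ after $t_*=O((\log N)^2)$ steps with probability at least $\exp(-CN^\theta(\log N)^2)$. Repeated attempts then give the theorem.

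**Step 3: a relay of families.** Let $n_0:=\lceil A\log N\rceil$, with $A$ a large constant. Put $t_j:=j(I-1)$ and $t_*:=t_{n_0}+2$. Consider a modified particle system in which, for $j=0,\dots,n_0$:

- at time $t_j+1$, particle 1 is placed at $(I,I)$;
- at time $t_j+2$, particles $1,\dots,L$ are placed at $(I,I-1)$.

All other particles are sampled as usual. For this system put $m_t:=\prod_{q<t}R\eta_q^N(G)$ and $\Gamma_t:=m_t\eta_t^N$.

For $j<n_0$ and $t=t_j+2+i$ with $0\le i\le I-2$, let $Y_t$ count the particles at $(I,I-1-i)$. For $i<I-2$, given $\mathcal F_t$, the variable $Y_{t+1}$ dominates a binomial variable with mean
$$(1-1/N)(1-e^{-I^3})\,Y_t/\eta_t^N(G).$$
By (11), with probability tending to one, all these counts are at least $L/2$, and at all these steps
$$m_{t+1}Y_{t+1}\ge(1-2L^{-1/4})Rm_tY_t.$$
The family reaches $(I,1)$, where $G=1$, at time $t_{j+1}+1$. Therefore
$$m_{t_{j+1}+2}\ge\tfrac12R^{I-1}\frac LN\,m_{t_j+2}\ge2m_{t_j+2}.$$
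A particle outside $F$ has $G\ge N^{-C}$, so $m_2\ge N^{-C}$. For large $A$ we obtain $m_{t_*}>4N^2$.

The placed particles lie in $F$, and $s(F)\subset F$. Using $m_t\le R^t$, we find that for bounded $f\ge0$ vanishing on $F$,
$$\mathbb E\Gamma_{t+1}(f)\le\mathbb E\Gamma_t(\mathbb I_{F^c}RQf)+R^{t+1}e^{-I^3}\|f\|.$$
Iterating this and using (12) gives
$$\mathbb E\Gamma_{t_*}(F^c)\le C(I\kappa^I)^\beta\big(1+t_*R^{t_*}e^{-I^3}\big)\le N$$
for large $N$, since $\theta\beta<1$. So $\Gamma_{t_*}(F^c)\le4N$ with probability at least $3/4$.

The number of particles outside $F$ is $N\Gamma_{t_*}(F^c)/m_{t_*}$. Hence, with probability at least $1/2$, this number is zero and all the counts $Y_t$ are at least $L/2$.

**Step 4: the cost of the modification.** Consider a trajectory in the event just described. At each time $t_j$ it contains a particle which is either outside $F$ or at $(I,2)$. In the true system, particle 1 selects this parent and jumps to $(I,I)$ with probability at least $N^{-C}\exp(-I^3-2I\kappa^I)$. At the next step, particles $1,\dots,L$ all move to $(I,I-1)$ with probability at least $((1-\pi_0)/N)^L$.

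Each of the $n_0+1$ rounds thus costs a factor of at least $\exp(-CN^\theta\log N)$. The event has probability at least $\exp(-CN^\theta(\log N)^2)$ in the true system, as required. ∎
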